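\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Necessary and sufficient conditions for scale-free state synchronization via stable randomized protocols without local bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear non-collaborative protocols that synchronize every directed network exist only for special agents. In discrete time, trivial cases aside, they also require each agent to know a bound on its weighted in-degree. We determine what is possible with nonlinear time-invariant protocols that are stable, in the sense that they have finite gain and forget their past exponentially fast. The agents are identical linear systems, in continuous or discrete time and with any number of inputs and outputs, on a fixed unknown graph with a directed spanning tree.

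If each agent may use private random numbers, then one stable protocol makes synchronization stable in probability and almost surely globally attractive on all such graphs if and only if the agent is stabilizable, detectable and has no exponentially unstable mode. The same conditions are necessary and sufficient for a deterministic stable protocol to give local asymptotic stability together with ultimately bounded disagreement from every initial state. Neither design needs local bounds, neutral stability or any condition on the zeros. Rates and bounds depend on the graph.
\end{abstract}

\section{Introduction}

A protocol for a multi-agent system (MAS) is called \textbf{scale-free} if it is designed from the agent model alone and then works on every network with a directed spanning tree. It is called non-collaborative if an agent receives nothing but a weighted sum of relative outputs. Interest in such designs comes from \textbf{scale fragility}: a standard protocol that works on a small network can produce exponentially growing disagreement once agents are added \cite{tegling}.

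Stoorvogel, Saberi and Liu \cite{source} studied which agents admit a linear scale-free protocol, and how the answer depends on whether each agent knows a local bound on its weighted in-degree. For agents that are not already asymptotically stable, their conditions are restrictive. With a single input or a single output, the agent must be neutrally stable, which excludes the double integrator. In continuous time without local bounds, such an agent must also be weakly minimum phase and of relative degree one. In discrete time without local bounds, no agent qualifies. That paper closes by asking for necessary and sufficient conditions for nonlinear protocols with partial-state coupling.

The usual nonlinear remedy is an adaptive gain. For continuous-time agents with full-state coupling it works even when the agents are exponentially unstable \cite{li,liu}. For partial-state coupling, the design in \cite{lv} lets neighbors exchange protocol variables, while the recent non-collaborative design in \cite{coherent} assumes left-invertible, minimum-phase agents of relative degree one. An adaptive gain also accumulates information about the network permanently, and in its basic form it drifts under measurement noise. These results therefore do not tell us whether a protocol has to know or learn something about the network in order to escape the conditions of \cite{source}.

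We show that it does not. We consider time-invariant protocols with finite gain and exponential forgetting, which we call stable. For identical multi-input/multi-output agents on fixed graphs, in both time domains, we prove the following.
\begin{itemize}
\item A stable protocol, even a randomized one with access to local bounds, can be scale-free only if the agent is stabilizable, detectable and has no exponentially unstable mode (Theorem \ref{thm:nec}).
\item Under these conditions, a linear filter followed by a memoryless nonlinearity makes synchronization locally asymptotically stable on every network with a directed spanning tree. It also keeps the disagreement bounded for all initial states and all bounded disturbances. No local bounds are used (Theorem \ref{thm:det}).
\item If each agent keeps redrawing one scalar parameter of this nonlinearity at random, then synchronization is stable in probability and is reached almost surely from all initial states (Theorem \ref{thm:rand}).
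\end{itemize}
Section \ref{sec:ex} shows that, for protocols with this structure, randomization cannot in general be omitted from the global statement.

The design starts from a family of linear gains that synchronizes any given network once its parameter is small enough. The difficulty is that all agents must use nearly the same parameter, while they have no common clock and cannot communicate. We let each agent compute the parameter from the \emph{logarithm} of the size of its own filter state. When the disagreement is very small or very large, all agents whose inputs matter then obtain nearly the same small parameter. Randomization carries the state across the remaining range.

Several ingredients are borrowed. The filter is the one used in \cite[Theorem 4]{source}, and low-gain synchronization with partial-state coupling goes back to \cite{seo}. The linear gains are of the low-and-high gain type \cite{lin,sss}. Scheduling a Riccati parameter on the state, with the associated nested ellipsoids, is known from the control of a single saturated system \cite{megretski,sss}. The probabilistic estimates use Loynes' construction from queueing theory \cite{loynes}.

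\subsection*{Notation and background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $\otimes$ for the Kronecker product. The two time domains are treated together. In continuous time, $x^+$ and $\nabla x$ both mean $\dot x$. In discrete time, $x^+(t)=x(t+1)$, $\nabla x=x^+-x$, and $\int_a^b$ means the sum over $a\le t<b$. A matrix is called stable if it is Hurwitz or Schur, respectively. It is \emph{at most weakly unstable} if its eigenvalues lie in the closed left half plane or the closed unit disc, respectively.

A weighted directed graph on $N$ nodes has weights $a_{ij}\ge0$, with $a_{ii}=0$, where $a_{ij}>0$ represents an edge from $j$ to $i$. Its Laplacian $L$ is given by $(Lv)_i=\sum_j a_{ij}(v_i-v_j)$. If the graph contains a directed spanning tree, then zero is a simple eigenvalue of $L$, with eigenvector $\mathbf 1$, and the other eigenvalues have positive real part \cite{ren}. We denote the set of such graphs by $\mathbb G^N$. No upper or lower bound is imposed on their weights.

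\section{Multi-agent systems and stable protocols}

The MAS consists of $N\ge2$ agents
\begin{equation}\label{agent}
x_i^+=Ax_i+Bu_i+d_i,\qquad y_i=Cx_i,
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$ and $y_i\in\R^p$. Agent $i$ measures only
\begin{equation}\label{zeta}
\zeta_i=\sum_{j=1}^N a_{ij}(y_i-y_j)+\nu_i .
\end{equation}
The disturbances $d_i$ and $\nu_i$ are measurable, and we put $D=\sup_t|(d(t),\nu(t))|$. Unless stated otherwise, $D=0$.

All agents run the same protocol
\begin{equation}\label{general}
\chi_i^+=f(\chi_i,\zeta_i,\omega_i),\qquad u_i=h(\chi_i,\zeta_i,\omega_i),
\end{equation}
for which solutions are assumed to exist and to be unique. Here $\omega_1,\dots,\omega_N$ are independent copies of a stationary random process. They are generated locally and are not affected by the measurements. The protocol is \emph{deterministic} if $\omega_i\equiv0$.

\begin{definition}\label{def:stable}
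Protocol \eqref{general} is \textbf{stable} if there are $\gamma,\alpha>0$ such that
\[
|\chi_i(t)|+|u_i(t)|\le\gamma e^{-\alpha t}|\chi_i(0)|+\gamma\sup_{0\le\tau\le t}e^{-\alpha(t-\tau)}|\zeta_i(\tau)|
\]
for all initial states, all inputs $\zeta_i$ and all paths of $\omega_i$.
\end{definition}

Every linear protocol with a stable state matrix has this property. A protocol with a monotone adaptive gain, or with a state that counts time, does not. We measure the distance from synchronization by
\[
\Delta(t)=\max_{i,j}|x_i(t)-x_j(t)|+\max_i|\chi_i(t)|.
\]

\begin{problem}\label{prob:det}
The \textbf{scale-free local synchronization problem with bounded disagreement} asks for a deterministic stable protocol such that, for every $N$ and every graph in $\mathbb G^N$:
\begin{enumerate}
\item for each $\eps>0$ there is $\delta>0$ such that $\Delta(0)\le\delta$ implies $\sup_t\Delta(t)\le\eps$ and $\Delta(t)\to0$;
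\item there is $r<\infty$ such that $\limsup_{t\to\infty}\Delta(t)\le r$ for all initial states.
\end{enumerate}
\end{problem}

\begin{problem}\label{prob:rand}
The \textbf{scale-free almost sure global synchronization problem} asks for a stable protocol such that, for every $N$ and every graph in $\mathbb G^N$:
\begin{enumerate}
\item for each $\eps>0$ there is $\delta>0$ such that $\Delta(0)\le\delta$ implies $\PP(\sup_t\Delta(t)>\eps)\le\eps$;
\item $\Delta(t)\to0$ almost surely, for all initial states of agents and protocols.
\end{enumerate}
\end{problem}

Following \cite{source}, each problem has a version \emph{with local bounds}. There $\zeta_i$ is replaced by $\zeta_i/(1+q_i)$, and the protocol must work for all $q_i>\sum_j a_{ij}$. This scaling only changes the weights of the graph, so a solution without local bounds is also a solution with them. We prove necessity with local bounds and sufficiency without them.

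\section{Necessary conditions}

\begin{theorem}\label{thm:nec}
In continuous or discrete time, with or without local bounds, Problem \ref{prob:det} or Problem \ref{prob:rand} is solvable only if the agent model satisfies:
\begin{enumerate}
\item $(A,B)$ is stabilizable and $(C,A)$ is detectable,
\item $A$ is at most weakly unstable.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems \ref{thm:det} and \ref{thm:rand} show that these conditions are also sufficient, for both problems and in both versions.
\end{remark}

\begin{proof}
Take two agents and a single edge from agent 1 to agent 2. Let its weight be $\eps<1/2$. In the version with local bounds, take weight $2\eps$ and $q_1=q_2=1$. Start with $x_1=0$ and $\chi_1=\chi_2=0$. Agent 1 then remains at rest, and $x=x_2$, $u=u_2$ satisfy $x^+=Ax+Bu$ with $\zeta_2=\eps Cx$.

A non-decaying uncontrollable mode of $x$ is unaffected by $u$. A non-decaying unobservable mode gives a solution with $\zeta_2=0$ and $u=0$. Either one prevents convergence from arbitrarily small initial states. This proves the first condition.

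Suppose the second condition fails. Split $x=(x_u,x_s)$ so that $A=\operatorname{diag}(A_u,A_s)$, where $A_u$ contains exactly the exponentially unstable modes. Choose $\beta>0$ below the exponential growth rates of all these modes. Assume that a solution with $x_s(0)=0$ is bounded, and put $\|x\|_\beta=\sup_t e^{-\beta t}|x(t)|$. Definition \ref{def:stable} gives
\[
|u(t)|\le\eps\gamma\|C\|\,\|x\|_\beta\,e^{\beta t}.
\]
Apply variation of constants to $x_s$ forward from $0$, and to the bounded function $x_u$ backward from $+\infty$. This gives $\|x\|_\beta\le c\eps\|x\|_\beta$, with $c$ independent of $\eps$ and $\omega$. For $c\eps<1$ we get $x\equiv0$. Hence every initial state with $x_s(0)=0$ and $x_u(0)\ne0$ gives an unbounded solution, for every path of $\omega$. This contradicts both problems.
\end{proof}

\section{Sufficient conditions}

Throughout this section the agent satisfies the two conditions of Theorem \ref{thm:nec}.

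\subsection{Protocol design}

Choose $H$ such that $A_H=A+HC$ is stable. For $\kappa\in(0,1]$, let $P_\kappa>0$ be the stabilizing solution of
\[
A\T P+PA-PBB\T P+\kappa I=0
\]
in continuous time, and of
\[
A\T PA-P-A\T PB(I+B\T PB)^{-1}B\T PA+\kappa I=0
\]
in discrete time. We use three standard facts \cite{lin,sss}:
\begin{itemize}
\item $P_\kappa$ depends smoothly on $\kappa$;
\item $x(0)\T P_\kappa x(0)$ is the minimum of $\int_0^\infty(\kappa|x|^2+|u|^2)$ subject to $x^+=Ax+Bu$;
\item $P_\kappa\to0$ as $\kappa\to0$, because $(A,B)$ is stabilizable and $A$ is at most weakly unstable.
\end{itemize}
By the second fact, $P_\kappa$ is nondecreasing and $P_\kappa/\kappa$ is nonincreasing. Therefore
\begin{equation}\label{mono}
0\le\kappa\frac{dP_\kappa}{d\kappa}\le P_\kappa,\qquad \kappa P_1\le P_\kappa\le P_1 .
\end{equation}

Let $J=I$ in continuous time and $J=A$ in discrete time. Fix any $\Lambda\ge1$, for instance $\Lambda=1$, and define
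\[
\rho_\kappa=\tr P_\kappa,\qquad F_\kappa=-\rho_\kappa^{-1/2}B\T P_\kappa J,
\]
\[
\br{s}=(\Lambda^2+s^2)^{1/2},\qquad \kappa(s)=\br{s}^{-1/2},\qquad K(s)=F_{\kappa(s)}\qquad(s\in\R).
\]
The protocol is
\begin{equation}\label{protocol}
\left\{\begin{aligned}
\chi_i^+&=(A+HC)\chi_i-H\zeta_i,\\
u_i&=K\bigl(\log|\chi_i|-\omega_i\bigr)\,\chi_i,
\end{aligned}\right.
\end{equation}
with $u_i=0$ when $\chi_i=0$. Thus $e^{\omega_i}$ is the unit in which agent $i$ measures the size of its filter state.

From here to the end of Section \ref{sec:lyap}, $c$ denotes a positive constant that may change from line to line. All constants may depend on the agent model, on $H$ and on the graph. They do not depend on $\kappa$, $\Lambda$, $\omega$ or $D$.

\begin{lemma}\label{lem:slow}
We have $\|K(s)\|\le c$ and
\begin{equation}\label{slow}
\|K(s')-K(s)\|\le c\,\frac{|s'-s|}{\br{s}}\qquad\text{for all }s,s'\in\R.
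\end{equation}
Protocol \eqref{protocol} is stable. The map $\chi_i\mapsto u_i$ is continuously differentiable, and it is globally Lipschitz uniformly in $\omega_i$.
\end{lemma}

\begin{proof}
By \eqref{mono} and $\|P_\kappa\|\le\rho_\kappa$, both $F_\kappa$ and $\kappa\,dF_\kappa/d\kappa$ have norm at most $c\rho_\kappa^{1/2}\le c$. Moreover,
\begin{equation}\label{logk}
\Bigl|\frac{d}{ds}\log\kappa(s)\Bigr|\le\frac1{2\br{s}}\le\frac12,
\end{equation}
so $\|K'(s)\|\le c/\br{s}$. If $|s'-s|\le\br{s}/2$, then $\br{\cdot}\ge\br{s}/2$ between $s$ and $s'$, and \eqref{slow} follows by integration. Otherwise \eqref{slow} follows from the boundedness of $K$.

The protocol is stable because $A_H$ is stable and $K$ is bounded. For $\chi_i\ne0$, the Jacobian of $u_i$ is $K+K'\chi_i\chi_i\T/|\chi_i|^2$. It is uniformly bounded and tends to zero as $\chi_i\to0$.
\end{proof}

\subsection{A Lyapunov function for small and large disagreement}\label{sec:lyap}

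Fix a graph in $\mathbb G^N$. Let $R\in\R^{(N-1)\times N}$ have kernel spanned by $\mathbf 1$. Then $L=\tilde LR$ for some $\tilde L$, and the eigenvalues of $\bar L=R\tilde L$ are the nonzero eigenvalues of $L$. Let $X>0$ solve $X\bar L+\bar L\T X=I$. After replacing $R$ by $X^{1/2}R$, we may assume
\begin{equation}\label{accretive}
\bar L+\bar L\T\ge2\ell I\qquad\text{for some }\ell>0.
\end{equation}
With $x$, $\chi$ and $u$ denoting stacked vectors, put
\[
z=(RL\otimes I)x,\qquad \tilde z=(L\otimes I)x-\chi,\qquad v=(R\otimes I)u,\qquad w=(z,\tilde z).
\]
Since $RL=\bar LR$ and $\bar L$ is invertible, $w$ determines $\chi$ and all differences $x_i-x_j$, and $c^{-1}|w|\le\Delta\le c|w|$. Up to disturbance terms of norm at most $cD$,
\begin{equation}\label{loop}
z^+=(I\otimes A)z+(\bar L\otimes B)v,\qquad
\tilde z^+=(I\otimes A_H)\tilde z+(\tilde L\otimes B)v.
\end{equation}
By Lemma \ref{lem:slow} the closed loop is globally Lipschitz in $w$, uniformly in $\omega$. In particular,
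\begin{equation}\label{step}
|w(t')|\le c\,(|w(t)|+D)\qquad\text{for }t\le t'\le t+1.
\end{equation}

We first suppose that all agents use the same constant gain, $u_i=F_\kappa\chi_i$. Then \eqref{loop} becomes $w^+=\mathcal A_\kappa w$, with $\|\mathcal A_\kappa\|\le c$. Let $Q>0$ solve $A_H\T Q+QA_H=-2I$ in continuous time, or $A_H\T QA_H-Q=-2I$ in discrete time. Define
\[
V_\kappa(w)=z\T(I\otimes P_\kappa)z+\rho_\kappa\,\tilde z\T(I\otimes Q)\tilde z.
\]
By \eqref{mono},
\begin{equation}\label{Vbounds}
c^{-1}\kappa|w|^2\le V_\kappa(w)\le c|w|^2,\qquad
0\le\kappa\frac{\partial V_\kappa}{\partial\kappa}\le V_\kappa .
\end{equation}

\begin{lemma}\label{lem:frozen}
There are $\kappa_0,c_1>0$ such that, for each fixed $\kappa\le\kappa_0$ and along $w^+=\mathcal A_\kappa w+b$,
\[
\nabla V_\kappa\le-c_1\kappa|w|^2+c\kappa^{-1}|b|^2 .
\]
\end{lemma}

\begin{proof}
First let $b=0$. Write $P=P_\kappa$, $\rho=\rho_\kappa$ and
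\[
g=(I\otimes B\T PJ)z,\qquad \tilde g=(R\otimes B\T PJ)\tilde z .
\]
Then $|\tilde g|\le c\rho|\tilde z|$. Since $(R\otimes I)\chi=z-(R\otimes I)\tilde z$, we also have $g=\tilde g-\rho^{1/2}v$. In both time domains the Riccati equation gives
\[
\nabla\bigl(z\T(I\otimes P)z\bigr)\le-\kappa|z|^2+|g|^2+2g\T(\bar L\otimes I)v+c\rho|v|^2,
\]
where the last term is needed only in discrete time. We have $|g|^2\le2|\tilde g|^2+2\rho|v|^2$. By \eqref{accretive} and Young's inequality,
\[
2g\T(\bar L\otimes I)v\le-2\ell\rho^{1/2}|v|^2+c|\tilde g||v|
\le-\ell\rho^{1/2}|v|^2+c\rho^{3/2}|\tilde z|^2 .
\]
Finally, $\nabla(\tilde z\T(I\otimes Q)\tilde z)\le-|\tilde z|^2+c|v|^2$. Together these give
\[
\nabla V_\kappa\le-\kappa|z|^2-(\rho-c\rho^{3/2})|\tilde z|^2-(\ell\rho^{1/2}-c\rho)|v|^2 .
\]
Since $\rho_\kappa\to0$ and $\rho_\kappa\ge\kappa\rho_1$, the right side is at most $-2c_1\kappa|w|^2$ for all small $\kappa$ and a suitable $c_1>0$.

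A nonzero $b$ adds at most $c|w||b|+c|b|^2$, which is bounded by $c_1\kappa|w|^2+c\kappa^{-1}|b|^2$.
\end{proof}

We now return to protocol \eqref{protocol}, where the agents use different gains. For $w\ne0$ let
\[
\Phi(s,w)=2s-\log V_{\kappa(s)}(w).
\]
By \eqref{logk} and \eqref{Vbounds}, $\partial\Phi/\partial s\in[\frac32,\frac52]$. Hence $\Phi(S,w)=0$ defines a continuously differentiable function $S=S(w)$. We set $S(0)=-\infty$. From \eqref{Vbounds},
\begin{equation}\label{size}
c^{-1}e^S\le|w|\le c\,e^S\br{S}^{1/4},
\end{equation}
so $S$ measures the disagreement on a logarithmic scale. It is used only in the analysis. Both $e^s\br{s}^{1/4}$ and $\kappa(s)e^s$ are increasing bijections from $\R$ onto $(0,\infty)$.

\begin{lemma}\label{lem:drift}
There are $s_0,c_0,c_2,c_3>0$ with the following property. Define $\sigma(D)$ by $c_0\kappa(\sigma)e^\sigma=D$, with $\sigma(0)=-\infty$. Along the closed loop with protocol \eqref{protocol},
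\begin{equation}\label{drift}
\nabla S\le-\frac{c_2}{\br{S}^{1/2}}+\frac{c_3|\omega|^2}{\br{S}}
\end{equation}
whenever $w\ne0$, $\br{S}\ge s_0$ and $S\ge\sigma(D)$.
\end{lemma}

\begin{proof}
Fix a time, let $s$ be the current value of $S$, and freeze $\kappa=\kappa(s)$. We take $s_0\ge\kappa_0^{-2}$, so that Lemma \ref{lem:frozen} applies. At this time $w^+=\mathcal A_\kappa w+b$, where \eqref{slow} gives
\[
|b|\le\frac{c}{\br{s}}\sum_{i=1}^N|\chi_i|\,\bigl|\log|\chi_i|-\omega_i-s\bigr|+cD.
\]
Since $|\chi_i|\le c|w|$ and $r|\log r|$ is bounded on $(0,c]$, we have
\[
|\chi_i|\,\bigl|\log|\chi_i|-\log|w|\bigr|\le c|w|.
\]
In words, an agent can be far off in its estimate of $\log|w|$ only when its own contribution is small. By \eqref{size}, $|\log|w|-s|\le c+\frac14\log\br{s}$. Therefore
\[
|b|\le c\,|w|\,\frac{1+\log\br{s}+|\omega|}{\br{s}}+cD.
\]
Insert this in Lemma \ref{lem:frozen} and use $\kappa^2\br{s}=1$:
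\[
\nabla V_\kappa\le-\kappa|w|^2\Bigl(c_1-c\frac{(1+\log\br{s})^2}{\br{s}}-c\frac{D^2}{\kappa^2|w|^2}\Bigr)
+c\,\kappa|w|^2\frac{|\omega|^2}{\br{s}} .
\]
We have $D\le c_0\kappa e^s\le c\,c_0\kappa|w|$. The expression in parentheses is thus at least $c_1/2$ if $s_0$ is large and $c_0$ is small. With \eqref{Vbounds} we obtain
\begin{equation}\label{relative}
\frac{\nabla V_\kappa}{V_\kappa}\le-\frac{1}{c\br{s}^{1/2}}+\frac{c|\omega|^2}{\br{s}} .
\end{equation}

In continuous time, differentiating $\Phi(S,w)=0$ gives $\theta\,\dot S=\dot V_\kappa/V_\kappa$, with $\kappa$ frozen and $\theta\in[\frac32,\frac52]$. In discrete time there is nothing to prove if $w^+=0$. Otherwise, the mean value theorem for $\Phi(\cdot,w^+)$ gives, with $\theta$ in the same interval,
\[
\theta\,\nabla S=\log\frac{V_\kappa(w^+)}{V_\kappa(w)}\le\frac{\nabla V_\kappa}{V_\kappa}.
\]
In both cases \eqref{relative} implies \eqref{drift}.
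\end{proof}

\subsection{The deterministic protocol}

\begin{theorem}\label{thm:det}
Let the agent be stabilizable, detectable and at most weakly unstable. Then protocol \eqref{protocol} with $\omega_i\equiv0$ solves Problem \ref{prob:det} without local bounds, in continuous and in discrete time.

More precisely, for each graph in $\mathbb G^N$ there are $\delta,c,c'>0$ such that the following hold, uniformly over all measurable signals with $|\omega_i(t)|\le1$.
\begin{enumerate}
\item If $D=0$, synchronization is Lyapunov stable, and $\Delta(0)\le\delta$ implies $\Delta(t)\le c\exp(-c't^{2/3})$.
\item For every $D<\infty$ and every initial state,
\[
\Delta(t)\le c\,(1+D)\log(2+D)
\]
after a finite time. This time is uniform over bounded sets of values of $\Delta(0)$.
\item If $D=0$ and $\Lambda$ exceeds a threshold determined by the agent model, $H$ and the graph, then $\Delta(t)\to0$ from every initial state.
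\end{enumerate}
\end{theorem}

\begin{remark}
By the third statement, $\Lambda$ can be chosen to give global asymptotic stability on any prescribed finite family of networks. The first two statements then still hold on every other network in $\mathbb G^N$, for every $N$. Adding agents or changing weights therefore never destroys local stability or boundedness, as long as a directed spanning tree remains.
\end{remark}

\begin{proof}
Since $|\omega|^2\le N$, Lemma \ref{lem:drift} gives $s_1\ge s_0$, independent of $\Lambda$, such that
\begin{equation}\label{detdrift}
\nabla S\le-\tfrac12c_2\br{S}^{-1/2}\qquad\text{if }\br{S}\ge s_1\text{ and }S\ge\sigma(D).
\end{equation}
If $\Lambda\ge s_1$ and $D=0$, this holds for all $w\ne0$, so $S$ decreases to $-\infty$. This proves the third statement. From now on, constants may depend on $\Lambda$.

Let $D=0$ and suppose that initially $S\le-s_1$. Then $S$ decreases as long as $w\neq0$, and $w=0$ is an equilibrium. With \eqref{size} this gives Lyapunov stability. In this region $\br{S}\le c|S|$, so \eqref{detdrift} and the convexity of $r\mapsto r^{3/2}$ give $\nabla|S|^{3/2}\ge1/c$. Also $|w|\le ce^{S/2}$ by \eqref{size}. The first statement follows.

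For the second statement, let $\bar s=\max\{s_1,\sigma(D)\}$. By \eqref{detdrift}, $S$ decreases whenever $S\ge\bar s$, and it reaches $\{S\le\bar s\}$ in a time that is uniform over bounded sets. By the definition of $\sigma$,
\[
\br{\bar s}\le c\log(2+D),\qquad e^{\bar s}\le c(1+D)\log^{1/2}(2+D).
\]
By \eqref{size} and \eqref{step}, we thus have
\[
e^S\le c|w|\le c(1+D)\log^{3/4}(2+D)
\]
on $\{S\le\bar s\}$ and during the time unit after any visit to this set. Outside the set $S$ decreases, so the bound on $e^S$ holds for all later times. A final application of \eqref{size} gives the claim.
\end{proof}

\subsection{The randomized protocol}

We now specify $\omega_i$. Each agent draws it from the standard normal distribution and then redraws it independently. In discrete time it does so at every step. In continuous time it does so at the points of its own Poisson process of rate one.

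\begin{theorem}\label{thm:rand}
Let the agent be stabilizable, detectable and at most weakly unstable. Then protocol \eqref{protocol} with these $\omega_i$ solves Problem \ref{prob:rand} without local bounds, in continuous and in discrete time.

More precisely, the following hold for each graph in $\mathbb G^N$.
\begin{enumerate}
\item If $D=0$, then $\PP(\sup_t\Delta(t)>\eps)\to0$ as $\Delta(0)\to0$, for each $\eps>0$.
\item If $D=0$, then with probability one $\Delta(t)\to0$ for all initial states, uniformly over bounded sets of values of $\Delta(0)$.
\item For every $D<\infty$ and every initial state, $\Delta(t)$ is bounded in probability, uniformly in $t$. For each $\eps>0$ there is $D_0>0$ such that, for $D\le D_0$ and every initial state,
\[
\limsup_{t\to\infty}\PP(\Delta(t)>\eps)\le\eps .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
This is a solvability result. The proof waits for a rare event, and the resulting convergence time can be extremely large. The constants in Theorem \ref{thm:det} are also very conservative. Some dependence on the network is to be expected: for chains of discrete-time double integrators, disturbance bounds that are uniform in $N$ are impossible even with nonlinear controllers \cite{farnam}.
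\end{remark}

\begin{proof}
Extend $\omega=(\omega_1,\dots,\omega_N)$ to a stationary Markov process on the whole time axis. During one time unit all components are redrawn with probability at least $p_0=(1-e^{-1})^N$. Hence, given the past up to time $t$, the law of $\omega(t+1)$ dominates $p_0$ times the stationary law. In particular, the process is ergodic under the unit time shift.

\smallskip
\emph{Step 1: a change of scale.} Let $\psi(s)$ be the antiderivative of $\br{s}$ with $\psi(0)=0$. It is an increasing bijection of $\R$ with $|\psi''|\le1$. Put $Y=\psi(S)$, with $Y=-\infty$ at $w=0$. In discrete time we use
\[
\psi(S+a)\le\psi(S)+\br{S}a+a^2/2,
\]
with $a$ equal to the right side of \eqref{drift}. In both time domains we find, wherever \eqref{drift} holds,
\[
\nabla Y\le-c_2\br{S}^{1/2}+G(t),\qquad G(t)=c\,(1+|\omega(t)|^4).
\]
Choose $s_2\ge s_0$ with $c_2s_2^{1/2}\ge\EE G+2$, and let $\eta=G-\EE G-1$. Then
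\begin{equation}\label{Ydrift}
\nabla Y\le\eta(t)-1\qquad\text{if }|S|\ge s_2\text{ and }S\ge\sigma(D).
\end{equation}
Since $\EE\eta=-1$, the ergodic theorem shows that
\[
M_-(t)=\sup_{t'\le t}\int_{t'}^t\eta,\qquad M_+(t)=\sup_{t'\ge t}\int_t^{t'}\eta
\]
are almost surely finite. Both are nonnegative and stationary.

\smallskip
\emph{Step 2: small disagreement.} Let $D=0$. If $Y(t)+M_+(t)<\psi(-s_2)$, then
\begin{equation}\label{capture}
Y(t')\le Y(t)+M_+(t)-(t'-t)\qquad\text{for all }t'\ge t.
\end{equation}
Indeed, \eqref{Ydrift} gives this inequality up to and including the first time at which $S\ge-s_2$, and the inequality shows that there is no such time. Take $t=0$. Since $M_+(0)$ is almost surely finite and $Y(0)\to-\infty$ as $\Delta(0)\to0$, the first statement follows.

\smallskip
\emph{Step 3: large disagreement.} By \eqref{step} and \eqref{size}, there is a constant $Y_D$, nondecreasing in $D$, that bounds $Y$ on the set $\{S\le\max(s_2,\sigma(D))\}$ and for one time unit after each visit to it. Apply \eqref{Ydrift} after the last visit before time $t$, or from time $0$ if there was no visit. This gives
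\begin{equation}\label{return}
Y(t)\le\max\{Y(0)-t,\;Y_D\}+M_-(t).
\end{equation}
Thus $Y(t)\le Y_D+M_-(t)$ after a nonrandom time that is uniform over bounded sets of initial values of $w$.

\smallskip
\emph{Step 4: crossing the intermediate range.} Let $D=0$. Fix $m_0$ such that the events $\{M_-(0)\le m_0\}$ and $\{M_+(0)\le m_0\}$ each have positive probability. For $W>0$ and a positive integer $T$, let $\mathcal E_k$ be the event that
\begin{gather*}
M_-(k)\le m_0,\qquad M_+(k+T+2)\le m_0,\\
|\omega_i(t)+W|\le1\quad\text{for all }i\text{ and all }t\in[k+1,k+T+1].
\end{gather*}
Each of the three requirements has positive probability. They concern three time intervals separated by gaps of length one. By the Markov property and the domination noted above, $\PP(\mathcal E_k)$ is at least $p_0^2$ times the product of the three probabilities. By ergodicity, $\mathcal E_k$ almost surely occurs for arbitrarily large integers $k$.

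Consider such a $k$ beyond the nonrandom time of Step 3. Then $Y(k)\le Y_0+m_0$. By \eqref{step}, $|w(k+1)|\le r_1$ for a constant $r_1$ independent of $W$ and $T$.

The function $e^Ww$ solves the closed-loop equations with every $\omega_i$ replaced by $\omega_i+W$, because
\[
\log|e^W\chi_i|-(\omega_i+W)=\log|\chi_i|-\omega_i .
\]
On $[k+1,k+T+1]$ the new signals are bounded by one, so Theorem \ref{thm:det} applies to $e^Ww$. Hence there is $r_2$, independent of $W$, such that
\[
|w(k+T+1)|\le r_2e^{-W}
\]
provided $T$ is large enough in terms of $r_1e^W$. By \eqref{step}, $|w(k+T+2)|\le c\,r_2e^{-W}$.

Choose $W$ so large that the last bound implies $Y(k+T+2)+m_0<\psi(-s_2)$. Then choose $T$ as required. Now \eqref{capture} applies at time $k+T+2$ and gives $w(t)\to0$. The events $\mathcal E_k$ do not depend on the initial state, and all bounds are uniform over bounded sets. This proves the second statement.

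\smallskip
\emph{Step 5: disturbances.} Boundedness in probability follows from \eqref{return} and the stationarity of $M_-$. For the last claim, let $D\le1$. By \eqref{return} there is $r$, independent of the initial state, such that $|w(t)|\le r$ with probability at least $1-\eps/2$ for all large $t$.

By the second statement and stationarity, there is $T_1$ with the following property. With probability at least $1-\eps/2$, all undisturbed solutions that start at time $t$ with $|w|\le r$ satisfy $\Delta\le\eps/2$ at time $t+T_1$. The closed loop is globally Lipschitz uniformly in $\omega$, so the disturbance changes $\Delta(t+T_1)$ by at most $c(T_1)D$. It suffices to take $D_0\le1$ with $c(T_1)D_0\le\eps/2$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Two agents with no linear solution}

For the discrete-time integrator $A=B=C=1$, no linear protocol is scale-free without local bounds \cite[Theorem 5]{source}. With $H=-1$ and $\Lambda=1$, protocol \eqref{protocol} is
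\[
\chi_i(t+1)=\zeta_i(t),\qquad
u_i=-\Bigl(\frac{\kappa_i+\sqrt{\kappa_i^2+4\kappa_i}}{2}\Bigr)^{1/2}\chi_i,
\]
where
\[
\kappa_i=\bigl(1+(\log|\chi_i|-\omega_i)^2\bigr)^{-1/4}.
\]
Each agent stores only its previous measurement. By Theorem \ref{thm:rand}, the agents synchronize almost surely, however large the weights are.

For the continuous-time double integrator with position output, no linear protocol is scale-free even with local bounds \cite[Theorem 3]{source}. With $\kappa_i$ as above, put $a_i=\kappa_i^{1/2}$ and $b_i=(\kappa_i+2a_i)^{1/2}$. One version of protocol \eqref{protocol} is
\[
\dot\chi_i=\begin{pmatrix}-2&1\\-1&0\end{pmatrix}\chi_i+\begin{pmatrix}2\\1\end{pmatrix}\zeta_i,\qquad
u_i=-\frac{a_i\chi_{i1}+b_i\chi_{i2}}{\sqrt{b_i(1+a_i)}} .
\]

\subsection{An agent for which this structure needs randomization}

Consider the triple integrator $\dddot y=u$ with any deterministic protocol
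\[
\dot\chi=A_c\chi+B_c\zeta,\qquad u=h(\chi,\zeta),
\]
where $A_c$ is Hurwitz, $h$ is locally Lipschitz and $h(0,0)=0$. We claim that synchronization cannot be globally asymptotically stable on all two-agent networks. In particular, the convergence in Theorem \ref{thm:det} cannot be global on every graph for all agents.

Suppose otherwise. Let one agent follow an agent at rest through an edge of weight $\mu^3$. In the time $\tau=\mu t$, the function $\xi(\tau)=\zeta(\tau/\mu)$ satisfies $\xi'''=u$. Write $Z=(\xi,\xi',\xi'')$, and always start with $\chi=-A_c^{-1}B_c\xi$. As long as $|Z|\le2$, we have $\dot\zeta=O(\mu)$ and hence $\chi+A_c^{-1}B_c\xi=O(\mu)$. Thus
\[
\xi'''=\phi(\xi)+O(\mu),\qquad \phi(\xi)=h(-A_c^{-1}B_c\xi,\xi).
\]

The function $\phi$ vanishes only at $0$, since another zero would give an unsynchronized equilibrium. So either $\phi(\xi)$ or $\xi\phi(\xi)$ has constant sign for $\xi\ne0$. Accordingly, one of the functions
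\[
U=\pm\xi'',\qquad U=\pm\bigl(\xi\xi''-\tfrac12\xi'^2\bigr)
\]
has derivative $|\phi(\xi)|$ or $|\xi\phi(\xi)|$ along the limit equation $\xi'''=\phi(\xi)$. By LaSalle's principle, a solution of the limit equation that is bounded in either time direction tends to $Z=0$ in that direction. It follows that no nonzero solution is bounded on all of $\R$, and that every solution starting with $U>0$ is unbounded in forward time.

Choose $Z_k\to0$ with $U(Z_k)>0$. Choose $\mu_k\to0$ so small that the actual solution from $Z_k$ also leaves the closed unit ball. By global asymptotic stability, $\sup_\tau|Z(\tau)|$ depends continuously on the initial state. It therefore equals $1$ for some initial state on the segment from $0$ to $Z_k$, and this value is attained at a time $\tau_k$. Gronwall's inequality gives $\tau_k\to\infty$. After shifting $\tau_k$ to zero, a subsequence converges to a solution of the limit equation with $|Z|\le1$ on $\R$ and $|Z(0)|=1$. This is a contradiction.

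\section{Conclusion}

For identical linear agents on fixed graphs with a directed spanning tree, we have answered the closing question of \cite{source} within the class of stable randomized protocols. Scale-free almost sure global synchronization, with stability in probability, is possible exactly for stabilizable, detectable and at most weakly unstable agents. The same class admits deterministic stable protocols with local asymptotic stability and ultimately bounded disagreement. The class is the same in continuous and discrete time, and local bounds do not enlarge it. Neutral stability, the conditions on the zeros and the need for local bounds can thus be removed without adaptation, a common clock or communication between protocols.

We have not determined which agents admit a deterministic stable protocol with global convergence, and we do not know how short the convergence time of a stable randomized protocol can be made. Switching graphs and protocols of unbounded gain are also outside the present results.

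\end{document}
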